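# The Limits of Variance Estimation from Rice Statistics in Heteroscedastic Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In equally spaced nonparametric regression with error variances $c_i\sigma^2$ and known weights $c_i$ of mean one, the least squares estimator of Zhou, Cheng, and Tong (2014) combines the first $m$ lag-$k$ Rice estimators. Its asymptotic variance carries the factor $\delta=n^{-1}\sum c_i^2$. We ask how much of this factor an arbitrary function of those $m$ statistics can remove. Let $\rho=\max c_i/\min c_i$, and let the errors have four moments and a log-density whose second derivative is continuous and bounded below. If $m\log^2n=o(n)$ and $m\rho^2=o(n)$, nothing can be removed: we prove a local asymptotic minimax bound with the least squares constant. For normal errors, Lipschitz means, $m=n^r$ and $\rho=n^s$ with $0<r,s<1$, the largest improvement on the rate $\delta/n$ over all such weights has exact order $\min\{\rho,1+m\rho^2/n\}$. When $r+2s>1$, it is attained on explicit weights by a root-$n$ consistent ratio of polynomials in the Rice estimators.

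## 1. Introduction

We study the observations

$$y_i=f(i/n)+\sigma\sqrt{c_i}\,\xi_i,\qquad i=1,\dots,n.\tag{1}$$

Here $f$ is unknown, the $\xi_i$ are i.i.d. with mean zero, variance one and fourth moment $\gamma_4$, and the weights $c_i>0$ are known, with $\sum c_i=n$. The weights may change with $n$, and the target is $\sigma^2$. A common first step is to reduce the data to

$$Q_k=\sum_{i=k+1}^n(y_i-y_{i-k})^2,\qquad k=1,\dots,m.\tag{2}$$

The ratio $Q_k/\{2(n-k)\}$ is the lag-$k$ version of the estimator of Rice [1].

For equal weights, Müller and Stadtmüller [2] and Tong and Wang [3] estimated $\sigma^2$ by regressing these ratios on a function of the lag. Tong, Ma, and Wang [4] proved asymptotic normality and efficiency of the least squares method. Zhou, Cheng, and Tong [5] extended the method to (1). Their Theorem 4 assumes that $f''$ is bounded, that $m=n^r$ with $0<r<1/2$, and that $\max c_i=O(n^s)$ with $s<1/4$. It states that their intercept estimator satisfies

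$$\sqrt{n/\delta}\,(\widehat\sigma_1^2-\sigma^2)\xrightarrow{d}N\big(0,(\gamma_4-1)\sigma^4\big),\qquad \delta=\frac1n\sum_{i=1}^nc_i^2.\tag{3}$$

The factor $\delta$ can be of order $n^s$. It is absent from the variance of the oracle $n^{-1}\sum\{y_i-f(i/n)\}^2/c_i$. The loss could come from fitting a linear regression to the $Q_k$, or it could already have occurred in the reduction (2).

Later work does not appear to decide between these explanations. Zhou, Cheng, Wang, and Tong [6] developed optimal difference-based estimators for heteroscedastic errors. Hao, Niu, and Xiao [7] gave a minimax theory for unbiased linear combinations of circular Rice statistics in homoscedastic change-point models. Both papers optimize within classes of quadratic forms. For general summary statistics of fixed dimension, efficiency can be studied through a normal approximation to their density, as in Li and Fearnhead [8]. Here the dimension may be nearly $n$ and the weights may be unbounded.

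In this paper we prove lower bounds for all measurable functions of $Q_1,\dots,Q_m$. They require $m\log^2n=o(n)$ and a smoothness condition on the error density. With $\rho=\max c_i/\min c_i$, the deciding quantity is $m\rho^2/n$.

- When $m\rho^2/n\to0$, the variance in (3) is optimal, including its constant. The whole loss is caused by the reduction (2).
- In general, a function of the $Q_k$ can improve on the rate $\delta/n$ by at most a constant multiple of $\min\{\rho,1+m\rho^2/n\}$. For normal errors, $m=n^r$ and $\rho=n^s$ with $0<r,s<1$, we exhibit weights and an estimator that attain this order.

These bounds concern the reduced data. They do not restrict estimators that use the individual observations.

Our lower bounds write the score of a statistic as the conditional expectation of a divergence. This device comes from Malliavin calculus; see Gobet [9]. The work here lies in choosing a vector field that gives the sharp constant, and in controlling it when $m$ is nearly $n$. Our example uses the fact, familiar in phase retrieval, that separated objects have their cross-correlations at separate lags [10, 11]. We combine it with Spearman's triad formula from factor analysis [12].

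Section 2 describes the estimators and Section 3 states the results. Section 4 gives examples, Section 5 concludes, and Section 6 contains the proofs.

## 2. Methodology

Write $a=\min c_i$ and $M=\max c_i$, so that $\rho=M/a$ and $a\le1\le\delta\le M\le\rho$. Let $\mathcal F_L$ be the class of functions on $[0,1]$ with Lipschitz constant at most $L$, where $L$ is fixed. Let $\mathcal T_m$ be the class of all measurable functions of $Q_1,\dots,Q_m$. Its members may depend on the weights and on the error distribution.

The class $\mathcal T_m$ contains the intercept and slope estimators of [5]. It also contains the average

$$\widetilde\sigma^2=\frac{\sum_{k=1}^{m_0}Q_k}{\sum_{k=1}^{m_0}\sum_{i=k+1}^n(c_i+c_{i-k})},\qquad m_0=\min\{m,\lfloor n^{1/4}\rfloor\}.\tag{4}$$

We now construct weights on which a nonlinear member of $\mathcal T_m$ does much better. Given $m=o(n)$ and $\rho$, put

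$$K=\lfloor\min\{m/11,\ n/\rho\}\rfloor,\qquad l=2K+1,\qquad (t_1,t_2,t_3)=\lfloor n/2\rfloor+(0,l,3l).$$

Define three blocks $I_j=\{t_j+1,\dots,t_j+K\}$ and the weights

$$c_i=\begin{cases}a\rho,&i\in I_1\cup I_2\cup I_3,\\ a,&\text{otherwise},\end{cases}\qquad a=\frac{n}{n+3K(\rho-1)}\in[1/4,1].\tag{5}$$

Set $Q_0=0$ and $Q_{-k}=Q_k$, and let

$$R_k=\tfrac12(Q_{k+1}-2Q_k+Q_{k-1}),\qquad S_j(\theta)=\sum_{|k-jl|\le K}R_ke^{\mathrm ik\theta},\quad j=0,1,2,3.\tag{6}$$

Only lags up to $7K+4\le m$ occur. For $S=(S_0,S_1,S_2,S_3)\in\mathbb R\times\mathbb C^3$, define

$$p_3(S)=\operatorname{Re}(S_1S_2\overline{S_3}),\qquad p_4(S)=S_0\,p_3(S)-|S_1S_2|^2-|S_1S_3|^2-|S_2S_3|^2.$$

For $u\in\mathbb C^3$ let $\omega(u)=(|u|^2,\,u_2\bar u_1,\,u_3\bar u_2,\,u_3\bar u_1)$, and let $\mathbf e=(1,0,0,0)$. Direct substitution gives

$$p_3(\omega(u))=|u_1u_2u_3|^2,\qquad p_4(\omega(u))=0,\qquad p_4(S+t\mathbf e)=p_4(S)+t\,p_3(S).\tag{7}$$

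Let $\phi(\theta)=2-2\cos\theta$. We shall see that the errors in the three blocks contribute a term of the form $\omega(u)$ to $S(\theta)$. The remaining errors contribute approximately $a(n-3K)\sigma^2\phi(\theta)\mathbf e$. By (7), $p_4$ cancels the first contribution, whatever the realized values of the large errors.

Write $\int$ for the average over $\theta\in[0,2\pi]$, and set

$$\mathcal N=\int p_4(S),\qquad \mathcal D=\int\phi\,p_3(S),\qquad \beta=\frac{E_0\mathcal N}{E_0\mathcal D},\tag{8}$$

where $E_0$ refers to $f=0$, $\sigma=1$ and normal errors. Thus $\beta$ is a known constant. For the parameter range $1\le\sigma^2\le2$, we define $\widehat\sigma_*^2$ as the point of $[1,2]$ nearest to $\mathcal N/(\beta\mathcal D)$, and as $1$ if the ratio is undefined.

## 3. Main Results

For the lower bounds we use the following condition.

**(A)** The $\xi_i$ have a fixed density $g=e^{-V}$, where $V\in C^2(\mathbb R)$ and $V''\le\kappa$ for some $\kappa>0$. Moreover, $\gamma_4<\infty$.

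After standardization, (A) holds for the normal and logistic laws and for Student laws with more than four degrees of freedom. It also holds for the convolution of any law having four moments with a normal law.

**Theorem 1.** *Assume (A), $m\log^2n=o(n)$ and $m\rho^2=o(n)$. Put $\nu=\{\delta(\gamma_4-1)/n\}^{1/2}$.*

*(i) Let $f=0$ and $\sigma_0>0$, and let $\ell:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing. Every sequence $\widehat\sigma^2\in\mathcal T_m$ satisfies*

$$\lim_{B\to\infty}\liminf_{n\to\infty}\ \sup_{|\sigma^2/\sigma_0^2-1|\le B\nu}E\,\ell\!\left(\frac{|\widehat\sigma^2-\sigma^2|}{\nu\sigma_0^2}\right)\ \ge\ E\,\ell(|N(0,1)|).\tag{9}$$

*(ii) If also $m\to\infty$, then $(\widetilde\sigma^2-\sigma^2)/(\nu\sigma^2)$ converges in law to $N(0,1)$ and its second moment tends to one. Both limits are uniform over $f\in\mathcal F_L$ and over $\sigma$ in compact subsets of $(0,\infty)$.*

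The bound (9) holds even when $f$ and $g$ are known. It therefore holds for any larger model that contains $f=0$ and the density $g$. The next result allows arbitrary weights.

**Theorem 2.** *Assume (A) and $m\log^2n=o(n)$, and let $f=0$. There is $c>0$, depending only on $g$, such that for all large $n$, all weights and all $\widehat\sigma^2\in\mathcal T_m$,*

$$\sup_{1\le\sigma^2\le2}P\big(|\widehat\sigma^2-\sigma^2|\ge c\,\epsilon_n\big)\ge\frac13,\qquad \epsilon_n^2=\max\left\{\frac1n,\ \frac{\delta}{n+m\rho^2}\right\}.\tag{10}$$

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Let the errors be normal, fix $\epsilon>0$, and suppose that $n^\epsilon\le m=o(n)$, $\rho\le n^{1-\epsilon}$ and $m\rho^2\ge C_0n$. Then the weights (5) have $\delta\asymp\min\{\rho,m\rho^2/n\}$, and*

$$\sup_{f\in\mathcal F_L,\ 1\le\sigma^2\le2}E(\widehat\sigma_*^2-\sigma^2)^2\le\frac Cn\tag{11}$$

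*for all large $n$, where $C$ depends only on $L$ and $\epsilon$.*

To combine these results, define the minimax risk over $\mathcal T_m$ and the largest possible gain by

$$\mathcal R_m(\mathbf c)=\inf_{\widehat\sigma^2\in\mathcal T_m}\ \sup_{f\in\mathcal F_L,\ 1\le\sigma^2\le2}E(\widehat\sigma^2-\sigma^2)^2,\qquad \Gamma_n(m,\rho)=\sup_{\mathbf c}\frac{\delta(\mathbf c)/n}{\mathcal R_m(\mathbf c)}.$$

The last supremum runs over all weights with $\max c_i/\min c_i\le\rho$.

**Theorem 4.** *Let the errors be normal, fix $\epsilon>0$, and suppose that $n^\epsilon\le m=o(n/\log^2n)$ and $1\le\rho\le n^{1-\epsilon}$. Then*

$$\Gamma_n(m,\rho)\asymp\min\left\{\rho,\ 1+\frac{m\rho^2}{n}\right\}.\tag{12}$$

For $m=\lfloor n^r\rfloor$ and $\rho=n^s$ with $0<r,s<1$, this gives three regimes.

| Range | Order of the largest gain |
|---|---|
| $r+2s\le1$ | $1$ |
| $r+2s>1$ and $r+s<1$ | $n^{r+2s-1}$ |
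| $r+s\ge1$ | $n^s$ |

## 4. Examples

Our first example is the setting of (3), with $\min c_i$ bounded away from zero. The rectangle $r<1/2$, $s<1/4$ lies inside the region $r+2s<1$. Theorem 1 therefore shows that the variance obtained in [5] is optimal in $\mathcal T_m$ throughout this rectangle, for every error law satisfying (A). The corner $(1/2,1/4)$ lies exactly on the threshold.

Our second example is the replicate model that motivates [5]. Suppose half of the $y_i$ are single normal measurements and half are averages of nine, in any order. Then $\rho=9$ and $\delta=1.64$. No function of the first $n^{0.99}$ Rice estimators has local asymptotic minimax risk below $3.28\,\sigma^4/n$, whereas the oracle has variance $2\sigma^4/n$.

Our third example shows that no unbiased linear combination of the $Q_k$ can replace $\widehat\sigma_*^2$ in Theorem 3 when $\delta\to\infty$. Write such a combination as $\mathbf y'D\mathbf y$ and take $f=0$. The entries $D_{ii}$ are all equal on $J=\{m+1,\dots,n-m\}$, and unbiasedness means $\sum c_iD_{ii}=1$. By the Cauchy–Schwarz inequality,

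$$1\le\Big(\sum_ic_i^2D_{ii}^2\Big)\left\{\frac{(\sum_Jc_i)^2}{\sum_Jc_i^2}+2m\right\}.$$

For the weights (5) and large $n$, we have $\sum_Jc_i^2\ge n\delta-2m\ge n\delta/2$. Hence

$$\operatorname{Var}(\mathbf y'D\mathbf y)\ge2\sigma^4\sum_ic_i^2D_{ii}^2\ge\frac{\sigma^4}{n/\delta+m}.$$

Take $r=2/3$ and $s=1/3$. Every unbiased linear combination then has variance at least of order $n^{-2/3}$, which matches the upper bound in Theorem 3 of [5]. From the same statistics, $\widehat\sigma_*^2$ achieves mean squared error $O(n^{-1})$.

## 5. Conclusion

Under the conditions of Theorem 1, the factor $\delta$ in the least squares variance is information lost in forming the Rice statistics. Theorem 3 shows that the condition $m\rho^2=o(n)$ cannot be relaxed to $m\rho^2=O(n)$, because its constant $C$ does not depend on $m\rho^2/n$. Theorem 4 gives the order of the largest gain beyond this threshold.

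Above the threshold we have not determined the risk for each individual weight sequence, and our estimator is calibrated to normal errors. Bandwidths of order $n$ also remain open.

## 6. Proofs

Write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the $L^2$ norm of a random quantity. Let $z_i=\sqrt{c_i}\,\xi_i$. Under (A), the vector $z$ has density $e^{-W}$ with $\nabla^2W\preceq(\kappa/a)I$. Define $U=(U_0,\dots,U_m)$ by

$$U_k=\sum_{i=1}^{n-k}z_iz_{i+k}+\frac12\sum_{i\le k\ \text{or}\ i>n-k}z_i^2.\tag{13}$$

When $f=0$, we have $Q_k=2\sigma^2(U_0-U_k)$. It suffices to prove the lower bounds for a statistician who observes $\sigma^2U$.

Recall that $J=\{m+1,\dots,n-m\}$. Let $X=X(z)$ be the matrix

$$X_{ik}=\partial_iU_k=z_{i+k}+z_{i-k},\qquad i\in J,\quad 0\le k\le m,$$

and put $s_*=\min_{|\lambda|=1}|X\lambda|$. For a vector field $v$ on $\mathbb R^n$, let $\nabla^*v=v\cdot\nabla W-\operatorname{div}v$. We begin with three lemmas, all under (A).

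**Lemma 5.** *(a) If $v$ is locally Lipschitz and $G\in C_c^1(\mathbb R^n)$, then $E[v\cdot\nabla G]=E[G\,\nabla^*v]$. Moreover,*

$$E(\nabla^*v)^2\le\frac\kappa aE|v|^2+E|\nabla v|^2.\tag{14}$$

*(b) The orthogonal projection of $z$ on any $j$-dimensional subspace has density at most $\{\kappa/(2\pi a)\}^{j/2}$.*

*Proof.* (a) The first claim is integration by parts. For smooth $v$ of compact support, we have $\partial_i\nabla^*v=\nabla^*(\partial_iv)+(\nabla^2W\,v)_i$. Two integrations by parts give the standard identity

$$E(\nabla^*v)^2=E[v'\nabla^2W\,v]+\sum_{i,j}E[\partial_iv_j\,\partial_jv_i],$$

which implies (14). Mollification extends (14) to Lipschitz fields of compact support. In general, we may assume that the right side is finite, multiply $v$ by expanding smooth cutoffs, and apply Fatou's lemma.

(b) We have $W(z+u)+W(z-u)\le2W(z)+\kappa|u|^2/a$. Therefore

$$e^{-W(z+u)}+e^{-W(z-u)}\ge2e^{-W(z)}e^{-\kappa|u|^2/(2a)}.$$

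Integration over $u$ in the subspace yields $\int e^{-W(z+u)}du\ge e^{-W(z)}(2\pi a/\kappa)^{j/2}$. This bounds the conditional density of the projection given the orthogonal component, and hence its marginal density. □

**Lemma 6.** *Put $\epsilon_0=e^{-5}/\kappa$ and $\alpha^2=\epsilon_0an/8$. If $m\log^2n=o(n)$, then $P(s_*\ge\alpha)\to1$ uniformly over weights with $a^2\ge m/n$.*

*Proof.* We compare $X\lambda$ with a circular convolution. For large $n$, the first quarter of $\{1,\dots,n\}$ contains at least $n/(10m)$ disjoint intervals of length $2m$. One of them has total weight at most $10m$. Choose such an interval in the last quarter as well.

Let $I$ be the smallest interval containing both, and identify it with $\mathbb Z_N$, where $N\ge n/2$. Let $z^I$ be the restriction of $z$ to $I$. Let $z^E$ agree with $z^I$ on the two chosen intervals and vanish elsewhere.

For $\lambda\in\mathbb R^{m+1}$, define $(C_\lambda x)_i=\sum_{k=0}^m\lambda_k(x_{i+k}+x_{i-k})$ with cyclic indices. Outside the first and last $m$ positions of $I$, the vector $C_\lambda z^I$ agrees with $X\lambda$. At those $2m$ positions it agrees with $C_\lambda z^E$.

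The orthogonal Hartley matrix $H$, with entries $N^{-1/2}\{\cos(2\pi ij/N)+\sin(2\pi ij/N)\}$, diagonalizes every $C_\lambda$. The eigenvalues are $\mu_j=2\sum_k\lambda_k\cos(2\pi jk/N)$. Consequently,

$$|X\lambda|^2\ge|C_\lambda z^I|^2-|C_\lambda z^E|^2=\sum_j\mu_j^2\big\{(Hz^I)_j^2-(Hz^E)_j^2\big\}.\tag{15}$$

Parseval's identity gives

$$\sum_j\mu_j^2\ge2N|\lambda|^2\ge n|\lambda|^2,\qquad \sum_j(\mu_{j+1}-\mu_j)^2\le\Big(\frac{2\pi m}N\Big)^2\sum_j\mu_j^2.\tag{16}$$

Nemirovski's inequality [13] states that independent centered vectors $Y_i\in\mathbb R^N$, $N\ge3$, satisfy $E|\sum Y_i|_\infty^2\le2e\log N\sum E|Y_i|_\infty^2$. Hence

$$E\max_j(Hz^E)_j^2\le\frac{Cm\log n}{n}\le Ca\sqrt{m/n}\,\log n=o(a).$$

So $\max_j(Hz^E)_j^2\le\epsilon_0a/8$ with probability tending to one.

Next, partition $\mathbb Z_N$ into arcs $\mathcal A$ with lengths between $\lceil\log n\rceil$ and $2\lceil\log n\rceil$. A ball of radius $t$ in $\mathbb R^j$ has volume at most $(2\pi et^2/j)^{j/2}$. By Lemma 5(b),

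$$P\Big(\sum_{j\in\mathcal A}(Hz^I)_j^2\le\epsilon_0a|\mathcal A|\Big)\le(e\kappa\epsilon_0)^{|\mathcal A|/2}\le n^{-2}.$$

With probability at least $1-1/n$, this event occurs for no arc.

Let $\mu_{\mathcal A}=\min_{j\in\mathcal A}|\mu_j|$. For $j\in\mathcal A$,

$$\mu_j^2\le2\mu_{\mathcal A}^2+2|\mathcal A|\sum_{i\in\mathcal A}(\mu_{i+1}-\mu_i)^2.$$

Sum over $j$, and use (16) and $m\log n=o(n)$. For large $n$ and all $\lambda$, this gives $\sum_{\mathcal A}|\mathcal A|\mu_{\mathcal A}^2\ge\frac14\sum_j\mu_j^2$.

The two favorable events above do not depend on $\lambda$. On their intersection, (15) is at least $(\epsilon_0a/4-\epsilon_0a/8)\sum\mu_j^2\ge\alpha^2|\lambda|^2$. □

The next lemma is the main step. Define the cutoff $\chi=\min\{1,(2s_*/\alpha-1)_+\}$.

**Lemma 7.** *Let $1\le m<n/2$. For every $\eta>0$ there is a random variable $\Lambda$ such that*

$$E[\chi\,U\cdot\nabla F(U)]=E[F(U)\Lambda]\quad\text{for all }F\in C_c^1(\mathbb R^{m+1}),\tag{17}$$

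$$\left\|\Lambda-\chi\frac{U_0-n}{\delta(\gamma_4-1)}\right\|\le\eta\sqrt{\frac n\delta}+C\sqrt{\frac{m\rho^2}\delta},\tag{18}$$

*where $C$ depends only on $\eta$ and $g$.*

*Proof.* We construct a vector field that moves $U$ exactly as a dilation of $z$ does. It is the sum of a coordinatewise field and a correction.

*Step 1: the coordinatewise field.* The function $\psi_*(x)=2(x^2-1)/(\gamma_4-1)$ satisfies $E\psi_*(\xi)=0$ and $E\xi^2\psi_*(\xi)=2$. Choose a continuous, compactly supported $\psi$ with the same two properties and $\|\psi(\xi)-\psi_*(\xi)\|\le\eta$. This is possible because a dense subspace of $L^2(g)$ is dense in every closed affine subspace of finite codimension.

The function $\tau(x)=g(x)^{-1}\int_x^\infty\psi g$ belongs to $C_c^1$. It satisfies $V'\tau-\tau'=\psi$ and $E\xi\tau(\xi)=\frac12E\xi^2\psi(\xi)=1$. Put

$$v_i=b_i\sqrt{c_i}\,\tau(\xi_i),\qquad b_i=\begin{cases}c_i/\delta,&i\in J,\\1,&i\notin J.\end{cases}$$

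Then $\nabla^*v=\sum b_i\psi(\xi_i)$. Since $|1-c_i/\delta|\le M/\delta$, independence gives

$$\left\|\nabla^*v-\frac{2(U_0-n)}{\delta(\gamma_4-1)}\right\|\le\eta\sqrt{\frac n\delta}+\frac{C\sqrt m\,M}\delta.\tag{19}$$

We shall also use

$$\sum_ic_i(1+b_i^2)\le2n+\frac{\sum c_i^3}{\delta^2}\le\frac{3Mn}\delta.\tag{20}$$

*Step 2: its defect.* Let $q=z-v$ and $d_k=q\cdot\nabla U_k=2U_k-v\cdot\nabla U_k$. Explicitly,

$$d_k=\sum_{i\le n-k}q_iz_{i+k}+\sum_{i\le n-k}z_iq_{i+k}+\sum_{i\le k\ \text{or}\ i>n-k}q_iz_i.$$

We have $Eq_i^2\le Cc_i(1+b_i^2)$, $Eq_iz_i=c_i(1-b_i)$ and $\operatorname{Var}(q_iz_i)\le CMc_i(1+b_i^2)$.

Let $k\ge1$. The first sum consists of martingale differences, and so does the second when read backwards. The terms of the third sum are independent, and they are centered because $b_i=1$ outside $J$. By (20), $Ed_k^2\le CM^2n/\delta$.

The same bound holds for $\operatorname{Var}(d_0)$. Since $\sum_{i=1}^nc_i(1-c_i/\delta)=0$,

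$$\tfrac12|Ed_0|=\Big|\sum_{i\notin J}c_i-\sum_{i\notin J}c_i^2/\delta\Big|\le\min\{n,\ 2mM^2/\delta\}.$$

Thus $(Ed_0)^2\le8mM^2n/\delta$.

The Hessian $A_k$ of $U_k$ is symmetric, with nonnegative entries and row sums $2$. So its operator norm is at most $2$, and $E(A_kz)_i^2\le4M$. Also,

$$\nabla d_k=A_kq+\operatorname{diag}\{1-b_i\tau'(\xi_i)\}A_kz.$$

It follows that $E|\nabla d_k|^2\le C(E|q|^2+n+M\sum c_i^2/\delta^2)\le CMn/\delta$. For $d=(d_0,\dots,d_m)'$ we have shown

$$E|d|^2\le\frac{CmM^2n}\delta,\qquad E|\nabla d|^2\le\frac{CmMn}\delta.\tag{21}$$

*Step 3: the correction.* On $\{s_*>0\}$, put $\lambda=(X'X)^{-1}d$ and $w=X\lambda$, extended by zero outside $J$. Then $X'w=d$, so

$$(v+w)\cdot\nabla U_k=2U_k,\qquad 0\le k\le m.\tag{22}$$

Moreover, $|w|\le|d|/s_*$ and $|\lambda|\le|d|/s_*^2$. Let $P$ be the orthogonal projection on the range of $X$. Differentiating $w=X\lambda$ and $X'w=d$ gives

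$$\partial_jw=(I-P)(\partial_jX)\lambda+X(X'X)^{-1}\{\partial_jd-(\partial_jX)'w\}.$$

By the definition of $X$,

$$\sum_j|(\partial_jX)\lambda|^2\le4n|\lambda|^2,\qquad \sum_j|(\partial_jX)'w|^2\le4(m+1)|w|^2.$$

Hence, on $\{s_*\ge\alpha/2\}$,

$$\frac{|w|^2}a+|\nabla w|^2\le C\left(\frac{|d|^2}{a^2n}+\frac{|\nabla d|^2}{an}\right).\tag{23}$$

By (21), the right side has expectation at most $Cm\rho^2/\delta$.

*Step 4: the cutoff.* The map $z\mapsto X(z)$ is linear, with $|X(z)|\le2\sqrt{m+1}\,|z|$. So $\chi$ is Lipschitz and $|\nabla\chi|^2\le Cm/(an)\le C/a$. The field $\chi w$, extended by zero, is locally Lipschitz. By (14) and (23),

$$E\{\nabla^*(\chi w)\}^2\le Cm\rho^2/\delta.$$

By (20), $E(v\cdot\nabla\chi)^2\le Cm\rho/\delta$. Now define

$$\Lambda=\tfrac12\nabla^*\{\chi(v+w)\}=\tfrac12\{\chi\nabla^*v-v\cdot\nabla\chi+\nabla^*(\chi w)\}.$$

The last two bounds and (19) prove (18). Since $U_0=|z|^2$, the function $F\circ U$ has compact support. Lemma 5(a) and (22) then prove (17). □

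Applying (17) to $F(e^t\,\cdot)$ gives the form that we shall use:

$$\frac d{dt}E[\chi F(e^tU)]=E[F(e^tU)\Lambda].\tag{24}$$

### 6.1. Proof of Theorem 1

(i) By scaling, take $\sigma_0=1$. The assumptions imply $\nu\to0$ and, eventually, $a^2\ge\rho^{-2}\ge m/n$. So $E(1-\chi)\to0$ by Lemma 6.

For $u\in\mathbb R^{m+1}$ let $\Delta(u)=(u_0-n)/(n\nu)$. The variable $\Delta(U)$ has mean zero and variance one. It is asymptotically normal by Lindeberg's theorem, since $M^2/\sum c_i^2\le\rho^2/n\to0$. Letting $\eta$ tend to zero sufficiently slowly in Lemma 7, we obtain

$$\|\nu\Lambda-\chi\Delta(U)\|\to0.$$

Also, $\Delta(e^{h\nu}U)=e^{h\nu}\Delta(U)+(e^{h\nu}-1)/\nu$. Thus $\|\Delta(e^{h\nu}U)-\Delta(U)-h\|\to0$ uniformly for bounded $h$.

Let $P_h$ be the law of $e^{h\nu}U$. Fix $B>0$, and let $F\in C_c^1$ be supported in $\{|\Delta|<B\}$ with $|F|\le1$. Put $F_h=Fe^{-h\Delta+h^2/2}$. By (24),

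$$\frac d{dh}E[\chi F_h(e^{h\nu}U)]=E\Big[F_h(e^{h\nu}U)\big\{\nu\Lambda+\chi h-\chi\Delta(e^{h\nu}U)\big\}\Big].$$

Since $|F_h|\le e^{B|h|+h^2/2}$, the right side tends to zero uniformly in $F$ and in bounded $h$. Integrating in $h$ and removing $\chi$ gives

$$\sup_F\left|\int Fe^{-h\Delta+h^2/2}\,dP_h-\int F\,dP_0\right|\to0.$$

This supremum is the total variation of the signed measure $e^{-h\Delta+h^2/2}P_h-P_0$ on $\{|\Delta|<B\}$. Let $dP_h/dP_0$ denote the density of the absolutely continuous part of $P_h$. Since $B$ is arbitrary and $\Delta$ is tight under $P_0$, we conclude that

$$\log\frac{dP_h}{dP_0}=h\Delta-\frac{h^2}2+o_{P_0}(1),\qquad \Delta\xrightarrow{d}N(0,1).\tag{25}$$

This is local asymptotic normality with unit information. The Hájek–Le Cam theorem [14, Theorem 3.11.5] states that, under (25) and for parameters $\vartheta_n(h)\to h$, all estimators $T_n$ satisfy

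$$\sup_{\mathcal H\text{ finite}}\ \liminf_n\ \max_{h\in\mathcal H}E_h\,\ell(|T_n-\vartheta_n(h)|)\ge E\,\ell(|N(0,1)|).$$

Taking $T_n=(\widehat\sigma^2-1)/\nu$ and $\vartheta_n(h)=(e^{h\nu}-1)/\nu$ proves (9).

(ii) Put $\bar U=m_0^{-1}\sum_{k=1}^{m_0}U_k$. For $f=0$,

$$\frac{\widetilde\sigma^2}{\sigma^2}-1=\frac{(U_0-n)-(\bar U-E\bar U)}{n-E\bar U}.$$

By (13), $0\le E\bar U\le mM=o(n)$ and $\operatorname{Var}\bar U\le n\delta/m_0+\gamma_4mM^2=o(n\delta)$. Hence $(\widetilde\sigma^2-\sigma^2)/(\nu\sigma^2)-\Delta(U)\to0$ in $L^2$.

A mean function $f\in\mathcal F_L$ changes $Q_k$ by at most $L^2k^2/n+4\sigma Lk/\sqrt n$ in $L^2$ norm. This tends to zero uniformly for $k\le m_0$, which completes the proof. □

### 6.2. Proof of Theorem 2

Suppose first that $a^2\ge m/n$. Use (24) with $\eta=1$, and take the supremum over $|F|\le1$. By Lemmas 6 and 7, the total variation distance between the laws of $U$ and $e^tU$ is at most

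$$C|t|\sqrt{(n+m\rho^2)/\delta}+o(1),$$

uniformly in the weights.

For arbitrary weights, (24) also holds with $\chi=1$ and $\Lambda=\frac12\nabla^*z=\frac12\sum\{\xi_iV'(\xi_i)-1\}$. Applying (14) with unit weights gives $4E\Lambda^2\le(\kappa+1)n$. So the distance is always at most $C|t|\sqrt n$.

If $a^2<m/n$, then $m\rho^2>nM^2\ge n\delta$, and so $\epsilon_n^2=1/n$. In every case, therefore, the distance is at most $C|t|/\epsilon_n+o(1)$.

Note that $\epsilon_n\le1$. Take $t=2c\epsilon_n$ with $c$ so small that $e^t\le2$ and the distance is eventually at most $1/3$. The events $\{|\widehat\sigma^2-1|<c\epsilon_n\}$ and $\{|\widehat\sigma^2-e^t|<c\epsilon_n\}$ are disjoint. Hence the error probabilities at $\sigma^2=1$ and $\sigma^2=e^t$ sum to at least $2/3$. □

### 6.3. Proof of Theorem 3

We use three standard facts.

- For a polynomial $G$ of bounded degree in independent standard normal variables, $(E|G|^p)^{1/p}\le C_p\|G\|$ for each $p\ge2$ [15]. With Hölder's inequality, this bounds the norm of a product of such polynomials by a constant times the product of their norms.
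- The Gaussian Poincaré inequality states that $\operatorname{Var}G\le E|\nabla G|^2$ [15].
- By M. Riesz's theorem, Fourier projections on intervals of frequencies are uniformly bounded on $L^{4/3}(d\theta)$ [16].

The assumptions give $\rho\to\infty$, $K=o(n)$, $K\rho\le n$ and, eventually, $K\ge n^\epsilon/22$. From (5),

$$\delta=\frac{a^2(n-3K+3K\rho^2)}n\asymp\frac{K\rho^2}n\asymp\min\Big\{\rho,\frac{m\rho^2}n\Big\}.$$

Put $A=aK\rho$ and $A_0=\sqrt{Kn}$. Since $A_0^2/A^2\le16n/(K\rho^2)$, we can make $A_0/A$ smaller than any given absolute constant by choosing $C_0$ and $n$ large.

*Step 1: decomposition.* Extend vectors by zero to $\mathbb Z$, and write $\hat z(\theta)=\sum_kz_ke^{\mathrm ik\theta}$. Let $\Pi_j$ be the projection on the frequencies $|k-jl|\le K$. We first study

$$Z_j=\Pi_j(\phi|\hat z|^2),\qquad \mathcal N_0=\int p_4(Z),\qquad \mathcal D_0=\int\phi\,p_3(Z).$$

Write $z=h+x$, where $h=h^1+h^2+h^3$ and $h^j$ is the restriction of $z$ to $I_j$. Put $u_j=\sqrt\phi\,\widehat{h^j}$ and $n'=a(n-3K)$.

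The frequencies of $u_j\bar u_i$ lie in $t_j-t_i+[-K,K]$. The windows centered at $0,\pm l,\pm2l,\pm3l$ are disjoint. Therefore

$$Z=\omega(u)+n'\phi\,\mathbf e+\zeta,\qquad \zeta_j=\Pi_j\Big[\phi\big\{|\hat x|^2-n'+2\operatorname{Re}(\hat h\,\overline{\hat x})\big\}\Big].\tag{26}$$

Consider the Fourier coefficients of the expression in braces. The coefficient at $0$ is $|x|^2-n'$. The coefficient at $k\ge1$ is the sum of $z_iz_{i+k}$ over pairs with at least one index outside the blocks. For $k\ge0$, these coefficients are centered and uncorrelated, with variances at most $2n$. Each $\zeta_j(\theta)$ combines $O(K)$ of them with bounded coefficients. Hence, uniformly in $\theta$,

$$\|\zeta(\theta)\|\le CA_0,\qquad E|u_j(\theta)|^2=\phi(\theta)A.\tag{27}$$

*Step 2: a variance inequality.* Let $\Phi=\Phi(\theta,u,\zeta)$ be a real polynomial of degree at most eight in the real coordinates of $(u,\zeta)$, with coefficients continuous in $\theta$. We claim that

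$$\operatorname{Var}\int\Phi\le C\rho\sup_\theta\|\nabla_u\Phi\|^2+Cn\sup_\theta\|\nabla_\zeta\Phi\|^2.\tag{28}$$

Vary $(h,x)$ in a direction $(h',x')$ with the same supports. The resulting variation $u'$ has $\int|u'|^2\le4|h'|^2$, and

$$\zeta_j'=2\Pi_j\Big[\phi\operatorname{Re}\big(\widehat{x'}\,\overline{\hat z}+\widehat{h'}\,\overline{\hat x}\big)\Big].$$

Because of $\Pi_j$, we may replace $x$ in the last product by its restriction $x^\circ$ to the indices within distance $7K+4$ of the blocks. By Hölder's inequality and Riesz's theorem, the variation of $\int\Phi$ is at most

$$2|\nabla_u\Phi|_{L^2}|h'|+C|\nabla_\zeta\Phi|_{L^4}\Big(|\hat z|_{L^4}|x'|+|\widehat{x^\circ}|_{L^4}|h'|\Big),$$

where the $L^p$ norms are taken in $\theta$. Normality gives $E|\hat z|_{L^4}^4\le Cn^2$ and $E|\widehat{x^\circ}|_{L^4}^4\le CK^2$.

The coordinates of $h$ have variance at most $\rho$, and those of $x$ have variance at most one. The Poincaré and Cauchy–Schwarz inequalities therefore bound the variance by

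$$C\rho\sup_\theta\|\nabla_u\Phi\|^2+C(n+\rho K)\sup_\theta\big(E|\nabla_\zeta\Phi|^4\big)^{1/2}.$$

Since $\rho K\le n$, the moment comparison gives (28).

*Step 3: cancellation.* By (7) and (26),

$$\mathcal N_0=n'\mathcal D_0+\mathcal E,\qquad \mathcal E=\int p_4(\omega(u)+\zeta).$$

Let $\Phi=p_4(\omega(u)+\zeta)$. Since $p_4(\omega(u))=0$, every monomial of $\Phi$ has degree $j\ge1$ in $\zeta$ and degree $8-2j$ in $u$. From (27) and $A_0\le A$,

$$\|\Phi\|\le CA^3A_0,\qquad \|\nabla_u\Phi\|\le CA^{5/2}A_0,\qquad \|\nabla_\zeta\Phi\|\le CA^3.$$

As $\rho A_0^2\le4An$, inequality (28) gives

$$|E\mathcal E|\le CA^3A_0,\qquad \operatorname{Var}\mathcal E\le CA^6n.\tag{29}$$

For $\Phi=\phi\,p_3(\omega(u)+\zeta)$, the two gradients have norms $O(A^{5/2})$ and $O(A^2)$. Thus

$$\operatorname{Var}\mathcal D_0\le C(\rho A^5+nA^4)\le CA^6/K.\tag{30}$$

The $u_j$ are independent and $\int\phi^4=70$. Hence $E\mathcal D_0=70A^3+O(A^2A_0)$, which is at least $2A^3$ by the choice of $C_0$.

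Put $\beta_0=n'+E\mathcal E/E\mathcal D_0$, so that $|\beta_0-n'|\le CA_0=o(n)$. The variable $\mathcal N_0-\beta_0\mathcal D_0=\mathcal E-(\beta_0-n')\mathcal D_0$ is centered. By (29) and (30),

$$\|\mathcal N_0-\beta_0\mathcal D_0\|\le CA^3\sqrt n+CA_0A^3/\sqrt K\le CA^3\sqrt n.\tag{31}$$

*Step 4: the mean function and the boundary.* Adding a constant to $f$ does not change the $Q_k$, so assume $|f|\le L$. Let $B_k=\sum_{1\le i\le|k|}(y_i^2+y_{n+1-i}^2)$. Expanding (2) gives

$$R_k=\sum_{i\in\mathbb Z}(y_{i+1}-y_i)(y_{i+k+1}-y_{i+k})-\tfrac12(B_{k+1}-2B_k+B_{k-1}).$$

The first term is the $k$th Fourier coefficient of $\phi|\hat y|^2$. The second involves at most four observations, all outside the blocks, and has norm $O(1)$.

The increments of the zero-extended mean vector are at most $L/n$, apart from two end increments of size at most $L$. The part of the first term that is quadratic in $f$ is therefore $O(1)$. The cross terms form a linear function of $z$ with coefficients $O(1/n)$, apart from boundedly many coefficients of size $O(1)$ at indices outside the blocks. Since $\sum c_i=n$, the cross terms also have norm $O(1)$.

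It follows that $S=\sigma^2Z+Y$, where $Y$ has $O(K)$ Fourier coefficients, each of norm $O(1)$. By the triangle inequality and Parseval's identity,

$$\sup_\theta\|Y(\theta)\|\le CK\le CA,\qquad \int\|Y(\theta)\|\le C\sqrt K.$$

Put $Z^*=Z-\beta_0\phi\,\mathbf e$. By (26) and (27), $\sup_\theta\|Z^*(\theta)\|\le CA$. By (7),

$$\mathcal N-\beta_0\sigma^2\mathcal D=\int p_4(\sigma^2Z^*+Y),\qquad \mathcal D=\int\phi\,p_3(\sigma^2Z^*+Y).$$

Deleting $Y$ changes these integrals by $O(A^3\sqrt K)$ and $O(A^2\sqrt K)$ in norm, respectively. It turns them into $\sigma^8(\mathcal N_0-\beta_0\mathcal D_0)$ and $\sigma^6\mathcal D_0$. With (30) and (31), we obtain

$$\|\mathcal N-\beta_0\sigma^2\mathcal D\|\le CA^3\sqrt n,\qquad \|\mathcal D-\sigma^6E\mathcal D_0\|\le CA^3/\sqrt K,\tag{32}$$

uniformly over $f\in\mathcal F_L$ and $1\le\sigma^2\le2$.

*Step 5: the risk.* Taking expectations in (32) at $f=0$ and $\sigma=1$ shows that $|\beta-\beta_0|\le C\sqrt n$. Hence $\beta\ge n/5$ for large $n$, and the first bound in (32) holds with $\beta$ in place of $\beta_0$.

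The second bound and the moment comparison give $P(\mathcal D<A^3)\le C_pK^{-p/2}$ for every $p\ge2$. This is $O(1/n)$ once $p\ge2/\epsilon$. Projection on $[1,2]$ cannot increase the error and bounds it by one. Therefore

$$E(\widehat\sigma_*^2-\sigma^2)^2\le\frac{\|\mathcal N-\beta\sigma^2\mathcal D\|^2}{\beta^2A^6}+P(\mathcal D<A^3)\le\frac Cn.\qquad\square$$

### 6.4. Proof of Theorem 4

By Theorem 2, $(\delta/n)/\mathcal R_m(\mathbf c)\le C\min\{\delta,1+m\rho^2/n\}$ for all admissible weights. Since $\delta\le\rho$, this is the upper bound in (12).

When $m\rho^2\ge C_0n$, the lower bound follows from Theorem 3. Otherwise the right side of (12) is bounded. In that case take equal weights, for which Theorem 1(ii) gives $\mathcal R_m=O(1/n)$. □

## References

[1] J. Rice, "Bandwidth choice for nonparametric regression," *The Annals of Statistics*, vol. 12, pp. 1215–1230, 1984.

[2] H.-G. Müller and U. Stadtmüller, "Discontinuous versus smooth regression," *The Annals of Statistics*, vol. 27, pp. 299–337, 1999.

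[3] T. Tong and Y. Wang, "Estimating residual variance in nonparametric regression using least squares," *Biometrika*, vol. 92, pp. 821–830, 2005.

[4] T. Tong, Y. Ma, and Y. Wang, "Optimal variance estimation without estimating the mean function," *Bernoulli*, vol. 19, pp. 1839–1854, 2013.

[5] Y. Zhou, Y. Cheng, and T. Tong, "A least squares method for variance estimation in heteroscedastic nonparametric regression," *Journal of Applied Mathematics*, vol. 2014, Article ID 585146, 2014.

[6] Y. Zhou, Y. Cheng, L. Wang, and T. Tong, "Optimal difference-based variance estimation in heteroscedastic nonparametric regression," *Statistica Sinica*, vol. 25, pp. 1377–1397, 2015.

[7] N. Hao, Y. S. Niu, and H. Xiao, "Equivariant variance estimation for multiple change-point model," arXiv:2108.09431, 2021.

[8] W. Li and P. Fearnhead, "On the asymptotic efficiency of approximate Bayesian computation estimators," *Biometrika*, vol. 105, pp. 285–299, 2018.

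[9] E. Gobet, "Local asymptotic mixed normality property for elliptic diffusion: a Malliavin calculus approach," *Bernoulli*, vol. 7, pp. 899–912, 2001.

[10] B. Leshem, O. Raz, A. Jaffe, and B. Nadler, "The discrete sign problem: uniqueness, recovery algorithms and phase retrieval applications," arXiv:1604.06933, 2016.

[11] K. Jaganathan and B. Hassibi, "Reconstruction of signals from their autocorrelation and cross-correlation vectors, with applications to phase retrieval and blind channel estimation," arXiv:1610.02620, 2016.

[12] C. Spearman, *The Abilities of Man*, Macmillan, London, 1927.

[13] L. Dümbgen, S. A. van de Geer, M. C. Veraar, and J. A. Wellner, "Nemirovski's inequalities revisited," *The American Mathematical Monthly*, vol. 117, pp. 138–160, 2010.

[14] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, New York, 1996.

[15] V. I. Bogachev, *Gaussian Measures*, American Mathematical Society, Providence, 1998.

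[16] A. Zygmund, *Trigonometric Series*, 2nd edition, Cambridge University Press, 1959.
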